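# The number of weighted Tchebycheff scalarizations needed to locate the Pareto frontier for most weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of a weighted Tchebycheff scalarization gives the position of the Pareto frontier along one ray. In the worst case, approximating the frontier by feasible images takes a number of images that is exponential in the number $p$ of objectives. This article studies how many scalarizations must be solved in advance to predict the optimal value for a uniformly random weight within a factor $e^\varepsilon$, with probability at least $1-\delta$. For all $p\ge2$, $0<\varepsilon\le1$ and $0<\delta\le 1/64$, we show that the worst-case number is polynomially related to $\binom{p+k}{k}$, where $k=\lfloor\varepsilon^{-1}\ln(1/\delta)\rfloor$. For fixed accuracy, it is therefore polynomial in the number of objectives. The upper bound holds for every finite set of positive images, whatever its size and range. The lower bound holds even if arbitrary scalarizations are allowed. With an extra factor of order $\ln(1/\delta)$ in the exponent, an explicit formula gives the prediction. For independent log-uniform weights within a fixed ratio of a nominal weight, the number of scalarizations does not depend on $p$. These results concern optimal values only, and we show that they cannot extend to solutions.

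## 1 Introduction

Optimization problems with many objectives arise whenever each scenario, agent or task contributes its own criterion. They are usually explored by solving a sequence of single objective problems. Each of these can be expensive, so a basic question is how their number must grow with the number of objectives.

A multiobjective discrete optimization problem with $p\ge 2$ objectives has the form
$$\min\{(f_1(x),\dots,f_p(x)):x\in X\}$$
with a finite, nonempty feasible set $X$. Its set of images is $Y=f(X)$. We write $y\leqq y'$ or $y<y'$ if the respective inequality holds in every component. An image $y$ is nondominated if no other image $y'$ satisfies $y'\leqq y$. By the *Pareto frontier* we mean the boundary of $Y+\mathbb R^p_{\geqq}$. It contains all nondominated images.

We place a utopia point at the origin, so that $Y\subseteq\mathbb R^p_>$. For a nonzero weight $\lambda\geqq0$, the weighted Tchebycheff scalarization has the optimal value
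$$v(\lambda)=\min_{y\in Y}\|y\|^\lambda_\infty,\qquad \|y\|_\infty^\lambda=\max_i\lambda_iy_i .$$
The weight set is $\Lambda=\{\lambda\geqq0:\sum_i\lambda_i=1\}$.

Helfrich, Perini, Halffmann, Boland and Ruzika [9] study the decomposition of $\Lambda$ into the weight set components $\Lambda(y)$, which consist of the weights for which $y$ is optimal. They split each component into dimensional components $\Lambda(y,i)$, on which the maximum is attained in objective $i$. They also describe a correspondence between weights and rays in the image space, and they propose both this duality and the algorithmic use of the weight set for further research.

We make this correspondence quantitative: how many scalarizations determine the position of the frontier along most rays? The starting point is that the dimensional components are the regions on which $\ln v$, as a function of the logarithms of the weights, has a standard unit vector as its gradient. The sensitivities to the individual weights thus sum to one, however large $p$ is.

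### 1.1 Related work

Steuer and Choo [17] explore the nondominated set by sampling Tchebycheff weights. Perini et al. [15] compute the weight set decomposition of [9]. For fixed $p$, all $N$ nondominated images can be found with $O(N^{\lfloor p/2\rfloor})$ subproblems [11]. Papadimitriou and Yannakakis [14] construct approximation sets whose size is polynomial in $1/\varepsilon$ and the encoding length, but exponential in $p$. Zhang [18] shows that $T$ random scalarizations of Tchebycheff type give a hypervolume error of order $T^{-1/p}$, which is essentially best possible. All these methods represent the frontier by feasible images. Proposition 4.5 shows that such representations stay exponentially large even if half of the weights are neglected.

The closest techniques come from learning theory. Multiplicative accuracy on most inputs is the criterion of Balcan and Harvey [2]. Linial, Mansour and Nisan [12] learn functions through their low-degree parts. Friedgut [7] shows that Boolean functions of small total influence essentially depend on few variables. Austin [1] proves an analogue for functions on products of compact, connected, locally connected spaces that are Lipschitz in the maximum metric. On the Boolean cube, Feldman, Kothari and Vondrák [5] obtain degree $\tilde O(1/\gamma)$ for mean absolute error $\gamma$ for self-bounding functions. Feldman and Vondrák [6] obtain degree $O(1/\gamma)$ for root mean square error $\gamma$ for maxima of nonnegative linear functions.

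Once the gradient property above is observed, a Poincaré inequality and the method of [12] already give a polynomial dependence on $p$, with an exponent of order $1/(\varepsilon^2\delta)$. Mean error bounds of the kind in [5] lead to an exponent of roughly $1/(\varepsilon\delta)$. We show that the correct order is $\varepsilon^{-1}\ln(1/\delta)$. Our scheme draws on two known ideas: boosting with low-degree weak predictors [10], and the error reduction property of isotonic projections [16].

### 1.2 Our contribution

Let $0<\varepsilon\le1$, $0<\delta\le1/64$ and $k=\lfloor\varepsilon^{-1}\ln(1/\delta)\rfloor$. Let $Q(p,\varepsilon,\delta)$ be the least number of scalarizations after which a randomized algorithm can, on every instance, predict $v(\lambda)$ for a uniformly random $\lambda\in\Lambda$ within a factor $e^\varepsilon$ with probability at least $1-\delta$. Our main result is that
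$$\frac18\binom{p+k}{k}^{1/50}\le Q(p,\varepsilon,\delta)\le\binom{p+k}{k}^{C}$$
for all $p\ge2$, with an absolute constant $C$. This covers both the range $p\ll k$, where the growth is exponential in $p$, and the range $p\gg k$, where it is polynomial in $p$.

Sect. 2 defines the model and passes to logarithmic weights. Sect. 3 proves the upper bound. Its key step is that an exponentially amplified error of any Lipschitz predictor is either negligible or visible in one fixed space of small dimension. Sect. 4 proves the lower bound.

The scheme of Sect. 3 saves scalarizations but is not computationally efficient. In Sect. 5, we prove a dimension-free moment inequality and derive an explicit scheme with $(p+k)^{O(k\ln(1/\delta))}$ scalarizations and arithmetic operations. In Sect. 6, we consider independent log-uniform weights with bounded ratios. There, only the weights of $e^{O(k)}$ objectives matter, and $e^{O(k^2)}$ scalarizations suffice for every $p$. Sect. 7 concludes.

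## 2 Foundations

In this section, we formalize the prediction task and reduce it to a problem about Lipschitz functions of independent variables. All constants hidden in $O(\cdot)$ are absolute.

**Assumption 1** We have $0<\varepsilon\le1$ and $0<\delta\le1/64$. We put
$$r=\ln(1/\delta),\qquad k=\lfloor r/\varepsilon\rfloor,\qquad B(q,k)=\binom{q+k}{k}.$$

It follows that $k\ge4$ and $r\le r/\varepsilon\le 5k/4$. For $q\ge1$ and $m=\min\{q,k\}$, we use the standard estimates
$$B(q,k)\ge q+k,\qquad 2^m\le\Big(\frac{q+k}{m}\Big)^m\le B(q,k)\le\Big(\frac{e(q+k)}m\Big)^m. \tag{2.1}$$

**Definition 2.1** A *scheme with $T$ calls* is a randomized algorithm that solves at most $T$ weighted Tchebycheff scalarizations, receives an optimal image for each, and returns a function $\hat v:\Lambda\to\mathbb R_>$. It is an *$(\varepsilon,\delta)$-scheme* if, for every instance and every rule for choosing among optimal images,
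$$\mathbb P\big(e^{-\varepsilon}v(\lambda)\le\hat v(\lambda)\le e^\varepsilon v(\lambda)\big)\ge1-\delta .$$
Here $\lambda$ is drawn from the uniform distribution $\mu$ on $\Lambda$, independently of the algorithm. The least $T$ for which such a scheme exists is $Q(p,\varepsilon,\delta)$.

By Markov's inequality, an $(\varepsilon,\delta^2)$-scheme returns, with probability at least $1-\delta$, a function that is accurate on a fraction $1-\delta$ of $\Lambda$. The next proposition explains what this means in the image space.

**Proposition 2.2** For $\lambda>0$, let $z(\lambda)=v(\lambda)\,(1/\lambda_1,\dots,1/\lambda_p)$. Then some image satisfies $y\leqq z(\lambda)$, and no image satisfies $y<z(\lambda)$. Every nondominated image is of the form $z(\lambda)$.

*Proof* The inequality $\|y\|^\lambda_\infty\le v(\lambda)$ is equivalent to $y\leqq z(\lambda)$, and likewise for strict inequalities. A nondominated image $y$ is optimal for $\lambda_i=1/y_i$, as in [9, Proposition 2.3], and this weight gives $z(\lambda)=y$. □

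Thus, a prediction of $v(\lambda)$ locates a point of the frontier within a factor $e^\varepsilon$ in all objectives at once.

Let $\mathcal L$ be the set of real functions that are 1-Lipschitz with respect to the maximum norm. By Rademacher's theorem, each $h\in\mathcal L$ is differentiable almost everywhere, and there $\sum_i|\partial_ih|\le1$. Exponentials and logarithms of vectors are taken componentwise.

**Proposition 2.3** The function $g(u)=\ln v(e^u)$ is nondecreasing and belongs to $\mathcal L$. For almost every $u$, the normalized weight $e^u/\|e^u\|_1$ lies in $\bigcup_y\Lambda(y,i)$ for exactly one $i$, and $\nabla g(u)$ is the $i$th unit vector.

*Proof* We have $g(u)=\min_y\max_i(u_i+\ln y_i)$, which gives the first statement. Outside finitely many hyperplanes, terms $u_i+\ln y_i$ with different indices $i$ have different values. Near such a point, $g$ equals $u_i$ plus a constant for the unique index $i$ that attains its value. □

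**Definition 2.4** A distribution function $F$ on $\mathbb R$ is *admissible* if it has a unimodal density $F'$, satisfies $F(0)=1/2$, and obeys $F(1-F)\le F'$.

The last condition is a form of the isoperimetric condition studied by Bobkov and Houdré [3]. The uniform distribution on $[-1,1]$ is admissible. So is the distribution of $\ln\xi$, where $\xi$ is exponential with median 1. Indeed, with $x=e^t\ln2$, it has $F(t)=1-e^{-x}$ and $F'(t)=xe^{-x}$. We call it the *log-exponential* distribution.

**Lemma 2.5** Let $U$ have an admissible distribution.

(i) We have $\mathbb P(|U|>t)\le2e^{-t}$ for $t\ge0$. Hence $\mathbb E|U|\le2$ and $\mathbb Ee^{|U|/2}\le3$.

(ii) Let $w$ be bounded and Lipschitz, and let $\varphi=w|w|$. Let $I$ be $\mathbb R$ or a bounded interval of positive probability. Put $c_I=1$ in the first case, and let $c_I$ be the length of $I$ in the second. Then
$$\mathbb P(U\in I)\operatorname{Var}(w(U)\mid U\in I)\le2c_I\,\mathbb E\big[|\varphi'(U)|\mathbf 1_{U\in I}\big].$$

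*Proof* Wherever $0<F<1$, the function $\ln(F/(1-F))$ has derivative at least 1, and it vanishes at 0. This gives (i).

For (ii), note that $(a-b)^2\le2\big|a|a|-b|b|\big|$ for all real $a,b$. Write the variance as half the mean squared difference of two independent copies, and integrate $|\varphi'|$ between the two copies. The left-hand side is then at most
$$2\int_I|\varphi'(t)|\,\frac{\mathbb P(U\in I,\,U<t)\,\mathbb P(U\in I,\,U>t)}{\mathbb P(U\in I)}\,dt .$$
For $I=\mathbb R$, the fraction equals $F(t)(1-F(t))\le F'(t)$. For bounded $I$, it is at most the smaller factor in its numerator. By unimodality, the density is at most $F'(t)$ on one side of $t$, so this factor is at most $c_IF'(t)$. □

From now on, $u=(u_1,\dots,u_p)$ has independent coordinates with a common admissible distribution. Functions are considered on the support of $u$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$ for the law of $u$.

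**Remark 2.6** Let the coordinates be log-exponential, and let $\sigma=\|e^u\|_1$. It is classical that $\lambda=e^u/\sigma$ is uniform on $\Lambda$ and independent of $\sigma$. One scalarization evaluates $g(u)=\ln v(\lambda)+\ln\sigma$.

Suppose that a random function $h$, independent of $u$, satisfies $\mathbb P(|h(u)-g(u)|>\varepsilon)\le\delta$. Draw an independent copy $\sigma'$ of $\sigma$ and put $\hat v(\lambda)=\exp(h(\ln(\sigma'\lambda)))/\sigma'$ for $\lambda>0$. This function satisfies Definition 2.1. It therefore suffices to construct such an $h$.

## 3 A scheme with few scalarizations

In this section, we prove the upper bound. We measure errors through the function
$$\psi(d)=\max\{-1,\min\{1,\delta\sinh(2kd)\}\}.$$
Since $k\varepsilon>r-1$, we have $\sinh(2k\varepsilon)\ge e^{2r-2}/3\ge e^r$. Hence
$$|\psi(d)|=1\ \text{ for }|d|\ge\varepsilon,\qquad 0\le\psi'\le2k(\delta+|\psi|)\le4k\ \text{ almost everywhere}. \tag{3.1}$$
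The slope of $\psi$ is controlled by its value. This lets us bound the variation of an error relative to its own size, even when the error is rare.

**Lemma 3.1** Let $g,h\in\mathcal L$, $w=\psi(h-g)$ and $\varphi=w|w|$. If $\|w\|\ge\delta$, then
$$\sum_i\mathbb E|\partial_i\varphi|\le16k\|w\|^2 .$$

*Proof* The function $h-g$ is 2-Lipschitz. By (3.1), $\sum_i|\partial_i\varphi|\le8k|w|(\delta+|w|)$ almost everywhere. Take expectations and use $\delta\,\mathbb E|w|\le\|w\|^2$. □

Next, we introduce an orthogonal decomposition. Let $\mathcal G_0$ be the trivial partition of $\mathbb R$. For $j\ge1$, let $\mathcal G_j$ consist of the dyadic intervals of length $2^{-j}$ in $[-2^j,2^j)$ and the two remaining rays. These partitions are nested and generate the Borel sets. The partition $\mathcal G_j$ has at most $10^j$ cells.

Let $V_0$ be the space of constants. For $j\ge1$, let $V_j$ be the space of step functions on $\mathcal G_j$ that are orthogonal to those on $\mathcal G_{j-1}$. Then $L^2$ is the orthogonal sum of the spaces
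$$W_\alpha=V_{\alpha_1}\otimes\dots\otimes V_{\alpha_p},\qquad\alpha\in\mathbb N_0^p .$$
We have $\dim W_\alpha\le10^{|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. The component of $w$ in $W_\alpha$ is denoted by $w_\alpha$.

The following statements involve a set $J$ of objectives. This section needs only $J=\{1,\dots,p\}$. Smaller sets are used in Sect. 6.

**Proposition 3.2** Let $J\subseteq\{1,\dots,p\}$ have $q\ge1$ elements. There is a space $H$ of functions of $u_J$ with $\dim H\le B(q,k)^{O(1)}$ and the following property. If $g,h\in\mathcal L$, $w=\psi(h-g)$ and $\|w\|\ge\delta$, then the orthogonal projection $\Pi$ onto $H$ satisfies
$$\|\mathbb E[w\mid u_J]-\Pi w\|^2\le\tfrac14\|w\|^2 .$$

*Proof* Put $m=\min\{q,k\}$ and $\ell=\lceil\log_2((q+k)/m)\rceil\ge1$. Let $H$ be the sum of the spaces $W_\alpha$ with
$$\operatorname{supp}\alpha\subseteq J,\qquad|\operatorname{supp}\alpha|\le256m,\qquad|\alpha|\le896m\ell .$$
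There are at most $\binom{q+256m}{256m}\le(e2^\ell)^{256m}$ supports. Each carries at most $2^{896m\ell}$ such vectors $\alpha$. Hence $\dim H\le2^{O(m\ell)}$, while $B(q,k)\ge2^{m\ell/2}$ by (2.1). This proves the dimension bound.

Now choose $\alpha$ at random with probability $\|w_\alpha\|^2/\|w\|^2$. The quantity $\|w\|^2\,\mathbb P(\alpha_i>j)$ is the expected conditional variance of $w$, given the coordinates other than $u_i$ and the cell of $\mathcal G_j$ that contains $u_i$. For $j=0$, Lemmas 2.5 and 3.1 give $\sum_i\mathbb P(\alpha_i>0)\le32k$. Therefore
$$\mathbb E|\operatorname{supp}\alpha_J|\le32m. \tag{3.2}$$

For $j\ge1$, apply Lemma 2.5(ii) on the bounded cells, and bound the variance by the second moment on the two rays. This gives
$$\|w\|^2\,\mathbb P(\alpha_i>j)\le2^{-j}\big(2\,\mathbb E|\partial_i\varphi|+\mathbb E[w^2|u_i|]\big).$$
The function $w^2/\|w\|^2$ is a probability density bounded by $\delta^{-2}$. By Jensen's inequality and Lemma 2.5(i),
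$$\exp\Big(\frac{\mathbb E[w^2\|u_J\|_1]}{2\|w\|^2}\Big)\le\delta^{-2}\,\mathbb Ee^{\|u_J\|_1/2}\le\delta^{-2}3^q .$$
Thus $\mathbb E[w^2\|u_J\|_1]\le(5k+3q)\|w\|^2$. With Lemma 3.1, we obtain
$$\sum_{i\in J}\mathbb P(\alpha_i>j)\le40(q+k)2^{-j}. \tag{3.3}$$

Using (3.2) for $j<\ell$ and (3.3) for $j\ge\ell$, we get
$$\mathbb E|\alpha_J|=\sum_{j\ge0}\sum_{i\in J}\mathbb P(\alpha_i>j)\le32m\ell+80m\le112m\ell .$$
By Markov's inequality, $\alpha_J$ violates each of the two size bounds in the definition of $H$ with probability at most $1/8$. Since $\mathbb E[w\mid u_J]$ is the sum of all $w_\alpha$ with support in $J$, the claim follows. □

Proposition 3.2 shows where to look for an improvement of a predictor $h\in\mathcal L$. The improved predictor need not be Lipschitz, so it has to be repaired.

Define $\Phi(d)=\int_0^d\psi$ and the loss $\Psi(h)=\mathbb E\,\Phi(h-g)$. The function $\Phi$ is convex and satisfies $0\le\Phi(d)\le|d|$. The set $\mathcal L$ is convex. It is closed in $L^2$, because an almost everywhere limit of 1-Lipschitz functions has a 1-Lipschitz representative. Hence every $\tilde h\in L^2$ has a unique nearest point $\operatorname{proj}\tilde h$ in $\mathcal L$.

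**Lemma 3.3** Let $g\in\mathcal L$ and $\tilde h\in L^2$. Then $\Psi(\operatorname{proj}\tilde h)\le\Psi(\tilde h)$. If $\tilde h$ depends only on $u_J$, then so does $\operatorname{proj}\tilde h$.

*Proof* Let $h=\operatorname{proj}\tilde h$. By (3.1), the function $\Theta(a,b)=a-\psi(a-b)/(4k)$ is nondecreasing in both arguments. It also satisfies $\Theta(a+c,b+c)=\Theta(a,b)+c$. Hence it is 1-Lipschitz in the maximum norm, and $\Theta(h,g)\in\mathcal L$.

The projection inequality $\langle\tilde h-h,\Theta(h,g)-h\rangle\le0$ now reads $\langle\tilde h-h,\psi(h-g)\rangle\ge0$. By convexity of $\Phi$,
$$\Psi(\tilde h)\ge\Psi(h)+\langle\psi(h-g),\tilde h-h\rangle\ge\Psi(h).$$

If $\tilde h$ depends only on $u_J$, then $\mathbb E[h\mid u_J]$ is at least as close to $\tilde h$ as $h$ is. It belongs to $\mathcal L$ because the coordinates are independent. By uniqueness, it equals $h$. □

**Definition 3.4** A nonempty set $J$ is *sufficient* for $g\in\mathcal L$ if the following holds. Whenever $h\in\mathcal L$ depends only on $u_J$ and $w=\psi(h-g)$ has $\|w\|\ge\delta$, then $\|w-\mathbb E[w\mid u_J]\|^2\le\frac14\|w\|^2$.

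The set of all objectives is always sufficient.

**Proposition 3.5** Let $J$ be sufficient for $g\in\mathcal L$, and let $M\ge\max\{1,\mathbb E|g-g(0)|\}$. Given $J$, $M$, $g(0)$ and the values of $g$ at $M\delta^{-2}B(|J|,k)^{O(1)}$ independent copies of $u$, one can construct a random function $h$ of $u_J$ with
$$\mathbb P(|h(u)-g(u)|>\varepsilon)\le\delta/2 .$$

*Proof* Let $\chi_1,\dots,\chi_n$ be an orthonormal basis of the space $H$ from Proposition 3.2. Put
$$\theta=\frac{\delta}{32kn},\qquad T=\Big\lceil\frac{16M}{\theta\delta}\Big\rceil .$$
Start with the constant function $h_1=g(0)$, and write $w_t=\psi(h_t-g)$. For $t=1,\dots,T$, take a new sample $u^t$ and set
$$h_{t+1}=\operatorname{proj}(h_t-\theta d_t),\qquad d_t=w_t(u^t)\sum_{a=1}^n\chi_a(u^t)\chi_a .$$
This step uses $g$ only through $g(u^t)$. By Lemma 3.3, every $h_t$ lies in $\mathcal L$ and depends only on $u_J$.

Given $h_t$, the mean of $d_t$ is $\Pi w_t$. The mean of $\|d_t\|^2$ is at most $n$, since $|w_t|\le1$. Lemma 3.3 and the bound $\psi'\le4k$ therefore give
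$$\mathbb E[\Psi(h_{t+1})\mid h_t]\le\Psi(h_t)-\theta\|\Pi w_t\|^2+2k\theta^2n .$$
If $\|w_t\|\ge\delta$, then Definition 3.4, Proposition 3.2 and orthogonality yield $\|\Pi w_t\|^2\ge\frac12\|w_t\|^2$. So $\|w_t\|^2\le\delta^2+2\|\Pi w_t\|^2$ in all cases. Summing over $t$ and using $\Psi\ge0$ and $\Psi(h_1)\le M$, we obtain
$$\frac1T\sum_{t=1}^T\mathbb E\|w_t\|^2\le\delta^2+\frac{2M}{\theta T}+4k\theta n\le\frac\delta2 .$$
Return $h_t$ for a uniformly random $t\in\{1,\dots,T\}$. By (3.1), an error above $\varepsilon$ implies $w_t^2=1$, which proves the claim. □

**Theorem 3.6** Under Assumption 1, $Q(p,\varepsilon,\delta)\le B(p,k)^{O(1)}$ for all $p\ge2$. All weights can be chosen before any scalarization is solved.

*Proof* We use log-exponential coordinates and Remark 2.6.

If $p\ge r$, apply Proposition 3.5 with all objectives and $M=2p$. By (2.1), both $M$ and $\delta^{-2}$ are at most $B(p,k)^{O(1)}$, because $\min\{p,k\}\ge4r/5$.

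If $p<r$, a grid suffices. Lemma 2.5(i) gives $\mathbb P(\|u\|_1>5r)\le3^pe^{-5r/2}\le\delta$. Evaluate $g$ at all points $\varepsilon z$ with $z\in\mathbb Z^p$ and $\|z\|_1\le7k$. If $\|u\|_1\le5r$, rounding the coordinates of $u$ towards zero gives such a point and changes $g$ by at most $\varepsilon$. The number of points is at most $2^p\binom{p+7k}{p}\le14^pB(p,k)$. This is at most $B(p,k)^5$, since $p\le k$. □

**Remark 3.7** The proof uses only that $v$ is positive, nondecreasing and positively homogeneous on $\mathbb R^p_>$. Theorem 3.6 therefore also holds for the optimal values of the weighted sum scalarization and of every other weighted monotone norm, with calls to that scalarization. The same is true of Theorem 5.3 below.

## 4 A matching lower bound

In this section, we allow stronger schemes. A call may minimize an arbitrary function of $y$ over the images in an arbitrary subset of $\mathbb R^p$. It returns an optimal image or reports infeasibility. Calls may be chosen adaptively. The task is still to predict the weighted Tchebycheff value $v$.

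**Definition 4.1** For a finite set $Z\subseteq\mathbb R^p_>$, the *core* of $y\in Z$ is the set of all $\lambda\in\Lambda$ with $\|y'\|_\infty^\lambda>e^{2\varepsilon}\|y\|_\infty^\lambda$ for every $y'\in Z\setminus\{y\}$.

The cores are pairwise disjoint subsets of the weight set components of $Z$.

**Lemma 4.2** Let $\nu$ be a probability measure on the union of the cores of $Z$. Suppose that $\nu\le\mu/(4\delta)$ and that every core has $\nu$-measure at most $\beta$. Then every $(\varepsilon,\delta)$-scheme needs at least $1/(4\beta)$ calls.

*Proof* Let $Y$ contain each element of $Z$ independently with probability $1/2$. Add one fixed image whose entries all exceed $e^{2\varepsilon}$ times the largest entry occurring in $Z$.

We reveal $Y$ gradually. To answer a call, sort the candidates that satisfy its constraint by its objective, and break ties by a fixed order. Inspect them in turn until one belongs to $Y$. In expectation, a call inspects at most two new elements of $Z$. Hence, after $T$ calls, the cores of the inspected elements have expected $\nu$-measure at most $2T\beta$.

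Let $\lambda$ lie in the core of an uninspected $y$. Given everything revealed so far, $y\in Y$ has probability $1/2$. In that case $v(\lambda)=\|y\|^\lambda_\infty$, and otherwise $v(\lambda)>e^{2\varepsilon}\|y\|^\lambda_\infty$. No prediction is accurate in both cases.

The error probability under $\nu$ is thus at least $(1-2T\beta)/2$. It is at most $\delta/(4\delta)=1/4$ by assumption. Hence $T\ge1/(4\beta)$. □

We apply the lemma to two families of images, one suited to large $p$ and one to small $p$.

**Proposition 4.3** Every $(\varepsilon,\delta)$-scheme with $T$ calls satisfies

(i) $T\ge\frac14\binom pj$ for all integers $j$ with $1\le j\le\min\{k/4,p/2\}$,

(ii) $T\ge\frac18\big(\frac k{64p}\big)^{p-1}$.

*Proof* (i) For each set $S$ of $j$ objectives, let $y^S$ have the entry 1 on $S$ and a small entry $\gamma>0$ elsewhere. Let $Z$ consist of these vectors. Write $\lambda_{(1)}\le\dots\le\lambda_{(p)}$ for the sorted weights. If
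$$\lambda_{(j+1)}>e^{2\varepsilon}\max\{\lambda_{(j)},\gamma\lambda_{(p)}\},$$
then $\lambda$ lies in the core of $y^S$, where $S$ indexes the $j$ smallest weights.

Represent $\lambda$ by independent exponential variables. Given that the $(j+1)$th smallest equals $x$, the $j$ smaller ones are independent with a decreasing density on $[0,x]$. All of them lie below $e^{-2\varepsilon}x$ with probability at least $e^{-2\varepsilon j}\ge\sqrt\delta$. For small $\gamma$, the cores therefore have total measure at least $\sqrt\delta/2\ge4\delta$.

By symmetry, all cores have the same measure. Lemma 4.2 applies to $\mu$ conditioned on their union, with $\beta=1/\binom pj$.

(ii) Let $a\ge4\varepsilon$ and $\vartheta=2\varepsilon/a\le1/2$. Let $A=\{z\in\mathbb Z^p:\sum_iz_i=0\}$. For a shift $s\in\mathbb R^p$, consider the images $y^z=\exp(a(z+s))$ with $z\in A$. Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and define
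$$G_z=\{u:\operatorname{osc}(u/a+s+z)<1-\vartheta\}.$$
Every other $z'\in A$ has a coordinate with $z'_i\ge z_i+1$. For $u\in G_z$, it follows that
$$\max_i(u/a+s+z')_i>\max_i(u/a+s+z)_i+\vartheta .$$
So the normalized weight belonging to $u$ lies in the core of $y^z$, for any finite set of these images that contains $y^z$. In particular, the sets $G_z$ are disjoint.

For $\vartheta=0$, the sets $G_z$ are still disjoint, and their closures cover $\mathbb R^p$. Indeed, a vector $z\in A$ that minimizes $\|x+z\|_2$ has $\operatorname{osc}(x+z)\le1$. Modulo the line spanned by $(1,\dots,1)$, they thus form a lattice tiling of a space of dimension $p-1$. For $\vartheta>0$, each tile shrinks by the factor $1-\vartheta$.

Let $\nu_0$ be a product distribution on $\mathbb R^p$ whose marginal densities are at most $D$. Averaging over a fundamental domain of the lattice gives a shift $s$ with $\nu_0(\bigcup_zG_z)\ge(1-\vartheta)^{p-1}$. Moreover, $\nu_0(G_z)\le(2aD)^{p-1}$, because fixing $u_p$ confines every other coordinate to an interval of length $2a$.

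Choose finitely many $G_z$ of total measure at least $(1-\vartheta)^{p-1}/2$, and let $Z$ consist of the corresponding images. Condition $\nu_0$ on their union, and let $\nu$ be the resulting law of the normalized weight. Every core has $\nu$-measure at most
$$\beta=2(4aD)^{p-1}.$$
It remains to choose $a$ and $\nu_0$ such that $4aD\le64p/k$ and $\nu\le\mu/(4\delta)$.

If $r<8p$, take the log-exponential product distribution, for which $D=1/e$, and take $a=32p\varepsilon/r$. Then $4aD\le64p/k$ and $(1-\vartheta)^{p-1}\ge e^{-2\vartheta p}=e^{-r/8}$. Hence $\nu\le2e^{r/8}\mu\le\mu/(4\delta)$.

If $r\ge8p$, take $a=4\varepsilon$ and the uniform distribution on $[-\rho,0]^p$, where $\rho=r/(4p)\ge2$. Then $4aD=64p\varepsilon/r\le64p/k$. On $[-\rho,0]$, the log-exponential density is at least $e^{-\rho}/3$. Hence
$$\nu\le2^p(3e^\rho/\rho)^p\mu\le3^pe^{r/4}\mu\le e^{r/2}\mu\le\mu/(4\delta).$$
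In both cases, Lemma 4.2 gives (ii). □

**Theorem 4.4** Under Assumption 1, for all $p\ge2$, every $(\varepsilon,\delta)$-scheme needs at least $\frac18B(p,k)^{1/50}$ calls. This holds even with arbitrary, adaptively chosen scalarizations.

*Proof* We distinguish three ranges.

If $k\le2p$, use Proposition 4.3(i) with $j=\lfloor k/4\rfloor\ge k/8$. Then $\ln\binom pj\ge\frac k8\ln(4p/k)$, whereas $\ln B(p,k)\le k\ln(3ep/k)\le3k\ln(4p/k)$.

If $2p<k\le4096p$, use Proposition 4.3(i) with $j=\lfloor p/2\rfloor$. Then $\binom pj\ge2^{p/3}$, whereas $\ln B(p,k)\le10p$.

If $k>4096p$, use Proposition 4.3(ii). Then $(k/(64p))^{p-1}\ge(k/p)^{p/4}$, whereas $B(p,k)\le(k/p)^{2p}$. □

We end this section by showing that Theorem 3.6 has no counterpart for solutions.

**Proposition 4.5** For every even $p$, there is an instance with the following property. For every $c\ge1$, a set of images that contains a $c$-approximate optimum for at least half of the weights has at least $\frac14(1-e^{-8c})^{-p/2}$ elements.

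*Proof* Take all images $y^S$ with $|S|=p/2$ and $\gamma=1/p$. Use unnormalized weights $\xi$ with independent exponential coordinates of mean 1. Choosing the $p/2$ smallest coordinates shows $v(\xi)\le\frac2p\sum_i\xi_i$. So $v(\xi)\le8$ with probability at least $3/4$.

With probability at least $1/4$, the given set must therefore contain an image of weighted norm at most $8c$. A fixed image has this property with probability at most $(1-e^{-8c})^{p/2}$. □

## 5 The interaction between the weights

In this section, we replace the projections of Sect. 3 by an explicit formula. This rests on a bound for the interactions between many weights.

For $g\in L^2$ and $S\subseteq\{1,\dots,p\}$, let $g_S$ be the sum of all $g_\alpha$ with support $S$. This is the Hoeffding decomposition, see [13, Chapter 8]. Let $u^{i,s}$ be $u$ with its $i$th coordinate replaced by $s$, and let $\mathbb E_s$ average over $s$ with distribution $F$. Then
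$$\Delta g(u):=\sum_i\big(g(u)-\mathbb E_sg(u^{i,s})\big)=\sum_S|S|\,g_S(u).$$
We split this sum as $\Delta g=A_--A_+$, where
$$A_+(u)=\sum_i\mathbb E_s\big(g(u^{i,s})-g(u)\big)_+,\qquad A_-(u)=\sum_i\mathbb E_s\big(g(u)-g(u^{i,s})\big)_+ .$$

**Proposition 5.1** If $g\in\mathcal L$ is nondecreasing, then $\mathbb EA_+^n\le n!$ and $\mathbb EA_-^n\le n!$ for all integers $n\ge1$.

*Proof* Put $N(u,t)=\sum_i\mathbb E_s(g(u^{i,s})-t)_+$, so that $A_+(u)=N(u,g(u))$. This function is nondecreasing in $u$ and tends to zero as $t\to\infty$. Its derivative in $t$ is $-\sum_i\mathbb P_s(g(u^{i,s})>t)$ almost everywhere. Integrating the derivative of $N^n$ from $g(u)$ to infinity gives
$$A_+(u)^n=n\sum_i\mathbb E_s\Big[\mathbf 1_{s>u_i}\int_{g(u)}^{g(u^{i,s})}N(u,t)^{n-1}\,dt\Big].$$

Substitute $t=g(u^{i,x})$ with $u_i<x<s$. Since $u\leqq u^{i,x}$, we have $N(u,t)\le A_+(u^{i,x})$. The event $u_i<x<s$ has probability $F(x)(1-F(x))\le F'(x)$, and it is independent of the other coordinates. Consequently,
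$$\mathbb EA_+^n\le n\sum_i\mathbb E\int A_+(u^{i,x})^{n-1}\,\partial_ig(u^{i,x})\,F'(x)\,dx=n\,\mathbb E\Big[A_+^{n-1}\sum_i\partial_ig\Big]\le n\,\mathbb EA_+^{n-1}.$$
Induction gives the first bound. The second follows by applying the first to $-g(-u)$ and the reflected distribution, which is again admissible. □

**Corollary 5.2** If $g\in\mathcal L$ is nondecreasing, then $\mathbb Ee^{|\Delta g|/2}\le3$, and for every integer $K\ge0$,
$$\sum_{|S|>K}\|g_S\|^2\le\frac4{(K+1)^2}.$$

*Proof* We have $|\Delta g|\le\max\{A_+,A_-\}$. Summing the exponential series gives $\mathbb Ee^{A_\pm/2}\le2$, so $\mathbb Ee^{|\Delta g|/2}\le2+2-1$. Furthermore, $\sum_S|S|^2\|g_S\|^2=\|\Delta g\|^2\le\mathbb EA_+^2+\mathbb EA_-^2\le4$. □

In the next theorem, exponentials and logarithms count as arithmetic operations.

**Theorem 5.3** Under Assumption 1, there is an $(\varepsilon,\delta)$-scheme with $(p+k)^{O(kr)}$ calls whose output is evaluated from the sampled values with $(p+k)^{O(kr)}$ arithmetic operations.

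*Proof* We use log-exponential coordinates and put
$$R=\ln(6p/\delta),\qquad\tau=\frac\varepsilon{6\ln(9/\delta)},\qquad K=\lceil r/\tau\rceil=O(kr).$$
Let $\tilde g$ be $g-g(0)$, truncated to $[-R,R]$. It is nondecreasing and lies in $\mathcal L$. The event $\|u\|_\infty>R$ has probability at most $\delta/3$. Outside this event, $\tilde g=g-g(0)$.

*Smoothing.* Let $P_t\tilde g=\sum_Se^{-t|S|}\tilde g_S$. This is the mean of $\tilde g$ after each coordinate is independently redrawn with probability $1-e^{-t}$. Hence $P_t$ is an averaging operator that preserves expectations and maps $\mathcal L$ into $\mathcal L$. We have $\tilde g-P_\tau\tilde g=\int_0^\tau P_t\Delta\tilde g\,dt$. Jensen's inequality and Corollary 5.2 give $\mathbb E\exp(|\tilde g-P_\tau\tilde g|/(2\tau))\le3$. Therefore
$$\mathbb P\big(|\tilde g-P_\tau\tilde g|>\varepsilon/3\big)\le3e^{-\varepsilon/(6\tau)}=\delta/3 .$$

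*Discretization.* Divide $[-R,R]$ into $\lceil6R/\varepsilon\rceil$ equal intervals and add the two remaining rays. Let $b$ be the number of cells. Let $\bar g$ be the conditional expectation of $P_\tau\tilde g$ given the cells of all coordinates. Then $|\bar g-P_\tau\tilde g|\le\varepsilon/3$ whenever $\|u\|_\infty\le R$.

*Estimation.* Put $\kappa(x',x)=1/\mathbb P(u_1\in I)-1$ if $x'$ and $x$ lie in the same cell $I$, and $\kappa(x',x)=-1$ otherwise. With independent samples $u^1,\dots,u^T$, define
$$h(u)=\frac1T\sum_{t=1}^T\tilde g(u^t)\sum_{|S|\le K}e^{-\tau|S|}\prod_{i\in S}\kappa(u_i^t,u_i). \tag{5.1}$$
The kernel $\kappa$ represents the orthogonal projection onto the step functions of mean zero, a space of dimension $b-1$. Hence the mean of $h$ is $\sum_{|S|\le K}\bar g_S$, and the expected squared distance of $h$ from this mean is at most $R^2(1+pb)^K/T$.

By Corollary 5.2, the omitted part of $\bar g$ has norm at most $2e^{-\tau K}/K\le\delta\varepsilon/8$. Choose
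$$T=\big\lceil54R^2(1+pb)^K/(\varepsilon^2\delta)\big\rceil=(p+k)^{O(kr)}.$$
Then $\mathbb E\|h-\bar g\|^2\le\delta\varepsilon^2/27$, and so $\mathbb P(|h-\bar g|>\varepsilon/3)\le\delta/3$.

Altogether, $g(0)+h$ is within $\varepsilon$ of $g$ with probability at least $1-\delta$, and Remark 2.6 applies. The inner sum in (5.1) is a linear combination of elementary symmetric polynomials of degree at most $K$ in $p$ numbers. The usual recursion evaluates it with $O(pK)$ operations. □

For fixed $\delta$ and large $p$, this explicit scheme has the optimal exponent $\Theta(1/\varepsilon)$.

## 6 The relevant objectives for bounded weight ratios

In this section, the weights vary within a bounded ratio of a nominal weight, as in a sensitivity analysis. We show that the dependence on $p$ then disappears.

Fix $\lambda^0>0$ and $\Gamma>1$. Consider the unnormalized weights $\lambda_i=\lambda_i^0\Gamma^{u_i}$, where $u$ is uniform on $[-1,1]^p$, and put $g(u)=\log_\Gamma v(\lambda)$. The proof of Proposition 2.3 applies to this function as well.

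**Definition 6.1** The *binding probability* $\pi_i$ of objective $i$ is the probability that the normalized weight lies in $\bigcup_y\Lambda(y,i)$.

By Proposition 2.3, we have $\pi_i=\mathbb E\,\partial_ig$ and $\sum_i\pi_i=1$.

The next proof adapts Friedgut's argument [7] to the amplified error. It uses the following consequence of Bonami's hypercontractive inequality [4], see [13, Chapter 9]. If $\zeta$ is a function of independent uniform bits, then its part of Walsh degree at most $K$ has squared $L^2$-norm at most $3^K(\mathbb E|\zeta|^{4/3})^{3/2}$. By martingale convergence, this also holds for bounded functions of countably many bits.

**Proposition 6.2** There is an absolute constant $C$ such that every nonempty set $J$ that contains all objectives with $\pi_i\ge e^{-Ck}$ is sufficient for $g$.

*Proof* Let $h\in\mathcal L$ depend only on $u_J$. Let $w=\psi(h-g)$ satisfy $\|w\|\ge\delta$, and put $\varphi=w|w|$.

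Encode $(u_i+1)/2$ by its binary digits. Let $D_{ij}\zeta$ be half the difference between $\zeta$ and its value after flipping digit $j$ of coordinate $i$. A fixed point of $[-1,1]$ lies between $u_i$ and its flipped value with probability at most $2^{1-j}$. For Lipschitz $\zeta$, this gives
$$\mathbb E|D_{ij}\zeta|\le2^{1-j}\,\mathbb E|\partial_i\zeta|. \tag{6.1}$$

As in the proof of Lemma 2.5, we have $(D_{ij}w)^2\le|D_{ij}\varphi|$. So (6.1) and Lemma 3.1 yield $\sum_{i,j}\|D_{ij}w\|^2\le32k\|w\|^2$. This sum counts each squared Walsh coefficient as often as its degree. The degrees above $K=256k$ therefore contribute at most $\|w\|^2/8$ to $\|w\|^2$.

For $i\notin J$, we have $|\partial_iw|\le4k\,\partial_ig$, and hence $\mathbb E|D_{ij}w|\le8k\,2^{-j}\pi_i$. Also, $|D_{ij}w|\le1$. The Walsh terms of degree at most $K$ that involve a coordinate outside $J$ thus contribute at most
$$3^K\sum_{i\notin J}\sum_{j\ge1}\big(\mathbb E|D_{ij}w|\big)^{3/2}\le3^K(8k)^{3/2}e^{-Ck/2}.$$
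Since $\delta\ge e^{-2k}$, this is at most $\delta^2/8\le\|w\|^2/8$ for large $C$. The two contributions together bound $\|w-\mathbb E[w\mid u_J]\|^2$. □

**Theorem 6.3** Under Assumption 1, the following statements hold for the weights of this section.

(i) For every instance, there is a function of the weights of at most $e^{Ck}$ objectives that is within a factor $\Gamma^\varepsilon$ of $v(\lambda)$ with probability at least $1-\delta$.

(ii) For every $p$, a randomized algorithm achieves this accuracy and probability after $e^{O(k^2)}$ weighted Tchebycheff scalarizations.

(iii) If $\varepsilon\le1/4$, there is an instance for which every function with the accuracy and probability in (i) depends on the weights of more than $2^{\lfloor k/9\rfloor-1}$ objectives.

*Proof* (i) At most $e^{Ck}$ objectives have $\pi_i\ge e^{-Ck}$. Let $J$ consist of these, or of one arbitrary objective if there are none. Apply Propositions 6.2 and 3.5 with $M=1$. Some outcome of the random construction has error probability at most $\delta/2$.

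(ii) Solve $\lceil e^{Ck}(Ck+\ln(2/\delta))\rceil$ scalarizations at independent random weights. For each, record the objective in which the returned image attains its weighted norm. Let $J$ be the set of recorded objectives.

By a union bound, $J$ contains all objectives with $\pi_i\ge e^{-Ck}$, except with probability $\delta/2$. Since $|J|=e^{O(k)}$, Proposition 3.5 needs $\delta^{-2}B(|J|,k)^{O(1)}=e^{O(k^2)}$ further calls. The total error probability is at most $\delta$.

(iii) We use the standard tribes construction [13, Chapter 4]. Put $j=\lfloor k/9\rfloor\ge1$, and form $2^j$ disjoint groups of $j$ objectives. For each group, take the image with entries $1/\lambda^0_i$ on the group and $\Gamma^{-2}/\lambda_i^0$ elsewhere. Then $g$ is the minimum, over all groups, of the largest $u_i$ in the group.

Suppose that a prediction of $g$ depends on at most $2^{j-1}$ coordinates. Write $g=\min\{g_1,g_2\}$, where $g_1$ involves the groups that contain one of these coordinates, and $g_2$ involves the others. There are at least $2^{j-1}$ groups of the second kind, and $g_2$ is independent of the pair formed by $g_1$ and the prediction. We have
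$$\mathbb P(g_1\ge0)\ge\tfrac12,\qquad\mathbb P(g_2\ge0)\ge\tfrac14,\qquad\mathbb P(g_2<-2\varepsilon)\ge1-e^{-(1-2\varepsilon)^j/2}\ge\tfrac14e^{-4\varepsilon j}.$$
When $g_1\ge0$, no prediction is accurate both for $g_2\ge0$ and for $g_2<-2\varepsilon$. The error probability is therefore at least $e^{-4\varepsilon j}/8>\sqrt\delta/8\ge\delta$. □

## 7 Conclusion

A weighted Tchebycheff weight set decomposition can have exponentially many components, and exponentially many images can be needed to serve even half of the weights approximately. The position of the Pareto frontier takes far fewer scalarizations to determine. For uniformly random weights, $0<\varepsilon\le1$ and $0<\delta\le1/64$, their number is polynomially related to $\binom{p+k}{k}$ with $k=\lfloor\varepsilon^{-1}\ln(1/\delta)\rfloor$. Neither adaptivity nor other scalarizations improve this by more than a constant in the exponent. For log-uniform weights with bounded ratios, the measures of the dimensional weight set components identify a bounded set of objectives whose weights matter.

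The predictions are probabilistic and come with neither a feasible solution nor a certificate. The constants in our upper bounds are large, so the results describe growth rates and do not yet give practical sample sizes. Two questions remain open. The first is whether the bound of Theorem 3.6 can be attained with a comparable number of arithmetic operations. The second is whether $e^{O(k)}$ scalarizations suffice in Theorem 6.3(ii).
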